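# Learning local lattice states with the shadow overlap: a log-Sobolev criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$-qubit targets on a lattice of fixed dimension whose amplitudes are nonzero and whose single-flip amplitude ratios are bounded and of finite range. We train circuits made of constant-range gates with fresh ancillas on the shadow overlap. Such gates improve the loss of every state at a size-independent rate if and only if the measurement distribution of the target satisfies a log-Sobolev inequality with a size-independent constant. In that case, greedy training finds a circuit of depth $\mathcal O(\log(n/\varepsilon))$ with fidelity $1-\varepsilon$. Projected gradient descent with weight decay, on a fixed randomized ansatz, reaches the same fidelity in polynomial time.

## 1 Motivation and contribution

The shadow overlap of Huang, Preskill and Soleimanifar (HPS) [1] compares a lab state with a target $|\psi\rangle$ using single-qubit measurements and amplitude queries. HPS proposed it as a loss for finding a circuit that prepares $|\psi\rangle$. Salah, Cerf and Landman [2] then showed that, for shallow circuits, it has no barren plateau when the Walsh–Hadamard degree $d_\star$ of the target is $\mathcal O(\log n)$.

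Two obstacles separate this from efficient learning. (i) *Traps.* A large variance at random parameters does not imply convergence, and local losses can have many poor local minima [3]. (ii) *Collective behaviour.* The degree $d_\star$ does not see phase transitions. For the coherent Gibbs state of the Ising model, it is bounded at every temperature.

**Main results.** We treat *local targets*: states on a finite subset of $\mathbb Z^d$ whose amplitudes are nonzero, with bounded, finite-range single-flip ratios. Their phases are otherwise arbitrary, and they all have $d_\star=\mathcal O(1)$. Our gates act on cubes of constant side and may use fresh ancillas.

For these targets, **local gates improve the shadow overlap of every state at a size-independent rate if and only if $|\psi(x)|^2$ satisfies a size-independent log-Sobolev inequality.** HPS showed that the spectral gap of the Glauber dynamics governs certification. The log-Sobolev constant of the same dynamics governs training.

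Our contributions are:

i) the criterion above, in every dimension and without translation invariance (Theorem 1);

ii) under this criterion, convergence of greedy layer-by-layer training to a circuit of depth $\mathcal O(\log(n/\varepsilon))$ (Theorem 2);

iii) under the same criterion, polynomial-time convergence of projected gradient descent with weight decay, on a fixed ansatz whose gates are applied with trainable probabilities (Theorem 3);

iv) for Ising targets, a threshold for the criterion exactly at the critical temperature (Corollary 1).

Both algorithms access the target only through estimates of the shadow overlap.

**Earlier work.** Convergence of variational training is known with a number of parameters polynomial in an effective Hilbert space dimension [4]. Benign landscapes are known for learning a shallow circuit piece by piece [5]. Dissipative state preparation was developed in [6], and a dissipative process for coherent Gibbs states in continuous space appears in [7]. Chen, Huang, Preskill and Zhou [8] studied local minima under dissipative moves and constructed a family of Hamiltonians without suboptimal ones. Our notion of a trap is close to theirs.

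General methods for preparing states like ours assume a gap along a whole path of Hamiltonians [9, 10], or decay of correlations in all restrictions of the system [11]. Our hypothesis concerns the single distribution $|\psi(x)|^2$. It involves no path and no family of boundary conditions, and it is also necessary for a uniform descent rate. Later certification protocols [12, 13] improve on the HPS test but do not address optimization.

We borrow several ideas. Combining hypercontractivity with finite speed of propagation, and weighing the volume of a block against its boundary, are classical techniques for spin systems [14, 15]. The converse in Theorem 1 adapts the integration argument of Bakry and Émery [16]. Trainable gate probabilities come from [17]. The conservation law in Section 5 is a discrete form of the conservation of the Hamiltonian in optimal control, used for residual networks in [18].

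## 2 The shadow overlap loss

Let $V\subset\mathbb Z^d$ be a set of $n$ qubits. Distances are in the $\ell_\infty$ norm, and $S[r]$ is the set of lattice points within distance $r$ of $S$. We write $k[r]$ for $\{k\}[r]$. When a set of lattice points is used as a set of qubits, it is intersected with $V$. A cube of side $s$ has $s^d$ lattice points.

**Definition 1.** A state $|\psi\rangle$ on $V$ is *$(R,b)$-local*, for an integer $R\ge1$, if all its amplitudes are nonzero and the following holds for every $k$. With $x^{k}$ denoting $x$ with bit $k$ flipped, the ratio $\psi(x^{k})/\psi(x)$ depends only on $x_{k[R]}$ and has modulus at most $b$.

Set $\pi(x)=|\psi(x)|^2$ and $b_0=\log(1+b^2)$. We use two consequences of the definition.

- Any assignment to $m$ qubits has probability at least $e^{-b_0m}$ under $\pi$, conditionally on any other qubits.
- If $x$ and $y$ agree outside $W$, then $\psi(x)/\psi(y)$ depends only on their coordinates in $W[R]$. In particular, $\pi(x_W\mid x_{W^c})$ depends only on $x_{W[R]}$.

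**The loss.** Let $|\Psi_{k,z}\rangle$ be the state of qubit $k$ after measuring the other qubits of $|\psi\rangle$ in the $Z$ basis with outcome $z$. The shadow overlap of a state $\rho$ is
$$\mathcal L(\rho)=\operatorname{tr}(L\rho),\qquad L=\frac1n\sum_k h_k,\qquad h_k=\sum_z|z\rangle\langle z|\otimes|\Psi_{k,z}\rangle\langle\Psi_{k,z}|.$$
One copy of $\rho$ and two amplitude queries give a bounded unbiased estimate of $\mathcal L(\rho)$ [1]. For a local target, $h_k$ acts only on $k[R]$. We put $H=n(\mathbb I-L)=\sum_k(\mathbb I-h_k)$.

Let $E_S$ be the conditional expectation under $\pi$ given $x_{S^c}$, and let $\|\cdot\|_p$ be the norm of $L^p(\pi)$. Define
$$\mathcal V_S(f)=\|f-E_Sf\|_2^2,\qquad \mathcal E(f)=\sum_{k\in V}\mathcal V_k(f).$$
Thus $\mathcal V_S(f)$ is the squared distance from $f$ to the functions that do not depend on $x_S$. Every vector has the form $|f\psi\rangle=\sum_xf(x)\psi(x)|x\rangle$, and $h_k|f\psi\rangle=|(E_kf)\psi\rangle$. Hence
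$$\langle f\psi|(\mathbb I-h_k)|f\psi\rangle=\mathcal V_k(f)=\tfrac12\,\mathbb E|f(X)-f(X')|^2, \tag{1}$$
where $X\sim\pi$ and $X'$ is obtained by resampling bit $k$ from its conditional law. In particular, the kernel of $H$ is spanned by $|\psi\rangle$.

**The log-Sobolev constant.** Write $\operatorname{Ent}(g)=\mathbb E_\pi[g\log g]-\mathbb E_\pi g\,\log\mathbb E_\pi g$. The log-Sobolev constant $\alpha$ of the target is the largest number such that
$$\alpha\operatorname{Ent}(f^2)\le\mathcal E(f)\quad\text{for all real }f.$$
Let $P_t=\exp(-t\sum_k(\mathbb I-E_k))$ be the Glauber semigroup. We use two standard facts [19, Lemma 3.1 and Theorem 3.5].

- The spectral gap $\lambda$ of its generator satisfies $\lambda\ge2\alpha$.
- $\|P_t\|_{2\to q}\le1$ whenever $q\ge2$ and $e^{4\alpha t}\ge q-1$. By duality, $\|P_t\|_{1+1/p\to2}\le1$ whenever $p\geq 1$ and $e^{4\alpha t}\ge p$.

By (1), $\lambda$ is also the gap of $H$. The HPS relaxation time is $\tau=n/\lambda$, and
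$$1-\langle\psi|\rho|\psi\rangle\le\frac{n}{2\alpha}\,\big(1-\mathcal L(\rho)\big). \tag{2}$$

We also need crude bounds on a set $S$ of $m$ qubits. With $\operatorname{Ent}_S$ the entropy conditional on $x_{S^c}$,
$$\mathcal V_S(f)\le e^{b_0m}\sum_{k\in S}\mathcal V_k(f),\qquad \mathbb E_\pi\operatorname{Ent}_S(f^2)\le2e^{b_0m}\sum_{k\in S}\mathcal V_k(f). \tag{3}$$
For the uniform measure these hold with constants $1$ and $2$. The conditional probabilities on $S$ differ from each other by a factor at most $e^{b_0m}$, so (3) follows by the Holley–Stroock comparison [20].

## 3 Local healing & locality of the variance

In this section, $|\psi\rangle$ is $(R,b)$-local and $\alpha\ge\alpha_0>0$. Constants $C$ and $\mathcal O(\cdot)$ depend only on $d,R,b,\alpha_0$. Densities are taken with respect to $\pi$.

We first show that arbitrary damage to a cube of side $s$ is repaired, pointwise, by a classical process that spreads information only over a distance $\mathcal O(\log s)$.

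A *schedule* is a finite sequence of qubits $\sigma=(k_1,\dots,k_N)$. A *chain* is a subsequence whose consecutive entries are at distance at most $R$; equal entries are allowed. The *depth* of $\sigma$ is the length of its longest chain.

To run $\sigma$, draw independent uniform variables $U_i\in[0,1]$. At step $i$, set bit $k_i$ to $1$ if $U_i$ is at most its conditional probability of being $1$, and to $0$ otherwise. This defines a random map $\mathsf G$ on $\{0,1\}^V$, with the same randomness for all inputs. It has three properties.

- **(S1)** An input with density $g$ gives an output with density $E_\sigma g:=E_{k_N}\cdots E_{k_1}g$.
- **(S2)** If the depth is at most $r/R$ and $x,x'$ differ only at $k$, then $\mathsf Gx$ and $\mathsf Gx'$ agree outside $k[r]$. Indeed, an update creates a disagreement only if there already is one within distance $R$.
- **(S3)** The number of times a qubit occurs in $\sigma$ is at most the depth.

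**Lemma 1 (Healing).** *For $s\ge1$ and $0<\eta\le1/2$, there is an integer $r\le C\log(2s/\eta)$, depending only on $s,\eta,d,R,b,\alpha_0$, with the following property. For every cube $B$ of side $s$, there is a random schedule $\sigma$ in $B[r]$, of depth at most $r/R$, such that*
$$\|\mathbb E_\sigma E_\sigma g-1\|_\infty\le\eta$$
*for every density $g$ that depends only on $x_{B[R]}$. The function $\mathbb E_\sigma E_\sigma g$ depends only on $x_{B[r]}$.*

*Proof.* For an integer $t$ chosen below, set
$$\Delta=(2R+1)^d,\quad m=\lceil e^2\Delta t\rceil,\quad r=2Rm,\quad W=B[r],\quad w=(s+2r)^d,\quad p=2+b_0w.$$

*Step 1: an $L^p$ estimate.* Assume $e^{4\alpha_0t/3}\ge p$. Let $g'$ be any density with $\|g'\|_\infty\le e^p$. Then $\mathbb E_\pi (g')^{1+1/p}\le e$, so $\|g'\|_{1+1/p}\le e$. Use hypercontractivity on the first and last thirds of the time interval, and the gap on the middle third:
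$$\|P_tg'-1\|_p\le\|P_{2t/3}g'-1\|_2\le e^{-2\alpha_0t/3}\|P_{t/3}g'\|_2\le e^{1-2\alpha_0t/3}. \tag{4}$$
In particular $\|P_tg'\|_p\le4$. This applies to $g$, because $\|g\|_\infty\le e^{b_0w}$.

*Step 2: the schedule.* Give every qubit of $V$ an independent rate-one Poisson clock. Let $\tilde\sigma$ list the rings during $[0,2t]$, so that $\mathbb E\,E_{\tilde\sigma}=P_{2t}$. Let $\sigma$ be the subsequence of rings in $W$.

Let $\mathcal B_1$ and $\mathcal B_2$ be the events that $\sigma$ has a chain of length $m$ during $[0,t]$ and during $(t,2t]$, respectively. Counting the expected number of such chains gives
$$\Pr(\mathcal B_i)\le w\,\Delta^mt^m/m!\le we^{-m}\le we^{-t}.$$
On the event $\mathcal G=(\mathcal B_1\cup\mathcal B_2)^c$, the depth of $\sigma$ is at most $2m-2\le r/R$.

We claim that on $\mathcal G$ we have $E_{\tilde\sigma}g=E_\sigma g$, and that this function depends only on $x_W$. Follow $\tilde\sigma$, keeping a set $S$ that contains all variables of the current function. Initially $S=B[R]$. An update at $k\notin S$ does nothing. An update at $k\in S$, which we call effective, adds $k[R]$ to $S$.

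Each added point is linked to $B[R]$ by a chain of effective updates. If that chain has length $j$, the point is within distance $R(j+1)$ of $B$. By induction, all effective updates lie in $W$, so $j\le2m-2$ and $S$ stays inside $W$. This proves the claim.

*Step 3: removing the bad events.* Put $u=\mathbb E[E_\sigma g\,;\mathcal G]$. By Step 2,
$$0\le P_{2t}g-u\le\mathbb E[E_{\tilde\sigma}g\,;\mathcal B_1]+\mathbb E[E_{\tilde\sigma}g\,;\mathcal B_2].$$
The clocks in the two halves of the time interval are independent. So the first term equals $\Pr(\mathcal B_1)P_tg'$ for a density $g'$ with $\|g'\|_\infty\le\|g\|_\infty$. The second term is $\Pr(\mathcal B_2)$ times an average of $L^p$ contractions applied to $P_tg$. By Step 1, each term has $L^p$ norm at most $4we^{-t}$.

Since $u$ depends only on $x_W$,
$$\|u-1\|_\infty\le e^{b_0w/p}\|u-1\|_p\le e\big(e^{1-2\alpha_0t/3}+8we^{-t}\big).$$
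We have $w\le(Cst)^d$. A choice $t=\lceil C\log(2s/\eta)\rceil$ therefore satisfies the assumption of Step 1 and makes this bound at most $\eta/4$.

Finally, $\Pr(\mathcal G)=\mathbb E_\pi u\ge1-\eta/4$, so $\|u/\Pr(\mathcal G)-1\|_\infty\le\eta$. The required schedule is $\sigma$ conditioned on $\mathcal G$. ∎

From now on, $\mathsf G$ runs the random schedule of Lemma 1. For $A\subseteq B$, let $\mathsf O_A$ overwrite the bits in $A$ by $0$, and define the *erase-and-heal map*
$$\mathsf F_A=\mathsf G\circ\mathsf O_A.$$
If $X\sim\pi$, then $\mathsf O_AX$ has density $\mathbf 1[y_A=0]/\pi(0_A\mid y_{A^c})$, which depends only on $y_{B[R]}$. By Lemma 1, **$\mathsf F_AX$ has density between $1-\eta$ and $1+\eta$, although it does not depend on $X_A$.**

We will combine this with a simple estimate. Suppose that $Y$ and $Y'$ each have density at most $2$ and always agree outside a fixed set $S$. Then $E_Sf(Y)=E_Sf(Y')$, and so
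$$\mathbb E|f(Y)-f(Y')|^2\le8\,\mathcal V_S(f). \tag{5}$$

We have assumed nothing about the gaps of conditional distributions. The next lemma supplies the substitute we need.

**Lemma 2 (Block variances).** *For all $s\ge1$ and all $f$,*
$$\sum_{B\text{ of side }s}\mathcal V_B(f)\le Cs^{2d+1}\,\mathcal E(f).$$

*Proof.* Let $\kappa(s)$ be the smallest constant that can replace $Cs^{2d+1}$. By (3), $\kappa(s)\le s^de^{b_0s^d}$.

Apply Lemma 1 with $\eta=1/2$, and write $W=B[r]$ and $w=(s+2r)^d$. Every realization of $f\circ\mathsf F_B$ is independent of $x_B$. Hence, for $X\sim\pi$,
$$\mathcal V_B(f)\le\mathbb E|f(X)-f(\mathsf F_BX)|^2\le2\,\mathbb E|f(X)-f(\mathsf GX)|^2+2\,\mathbb E|f(\mathsf GX)-f(\mathsf F_BX)|^2.$$

For the first term, fix the schedule. Every intermediate configuration has law $\pi$. By (S3), each qubit is updated at most $r$ times, so there are at most $rw$ updates. Cauchy–Schwarz and (1) give
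$$\mathbb E|f(X)-f(\mathsf GX)|^2\le2r^2w\sum_{k\in W}\mathcal V_k(f).$$

For the second term, list the qubits of $B$ as $k_1,k_2,\dots$, and let $A_i$ contain the first $i$ of them. The maps $\mathsf F_{A_i}$, run with the same randomness, interpolate between $\mathsf G$ and $\mathsf F_B$. By (S2), $\mathsf F_{A_{i-1}}X$ and $\mathsf F_{A_i}X$ agree outside $k_i[r]$. Both have density at most $2$. Cauchy–Schwarz and (5) give
$$\mathbb E|f(\mathsf GX)-f(\mathsf F_BX)|^2\le8s^d\sum_{k\in B}\mathcal V_{k[r]}(f).$$

Summing over $B$ yields the recursion
$$\kappa(s)\le4r^2w^2+16s^{2d}\kappa(2r+1),\qquad r=\mathcal O(\log 2s).$$
Apply it twice, and then use the crude bound at the resulting scale $\mathcal O(\log\log s)$. For large $s$,
$$\kappa(s)\le s^{2d}(\log s)^{C}\exp\!\big(C(\log\log s)^d\big)\le Cs^{2d+1}.$$
The crude bound covers the remaining values of $s$. ∎

## 4 The trainability criterion

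A *gate of range $\ell$* is a quantum channel on the qubits of a cube $Q$ of side $\ell$. It is a unitary on those qubits and at most $2\ell^d$ fresh ancillas, which are then discarded. For constant $\ell$, it compiles into $\mathcal O(1)$ two-qubit gates. Sums over $Q$ run over the cubes of side $\ell$ that meet $V$. Every qubit lies in exactly $\ell^d$ of them.

**Definition 2.** The *gain* available on $Q$ and the *descent rate* of the target are
$$\operatorname{gain}_Q(\rho)=\max_{\Lambda\text{ on }Q}\mathcal L(\Lambda\rho)-\mathcal L(\rho),\qquad \Gamma_\ell=\inf_{\rho\ne|\psi\rangle\langle\psi|}\frac{\ell^{-d}\sum_Q\operatorname{gain}_Q(\rho)}{1-\mathcal L(\rho)}.$$

The infimum runs over all mixed states, however entangled. A bound $\Gamma_\ell=\Omega(1)$ is a gradient-domination inequality. It excludes both local minima and plateaus when gates are appended to a circuit.

**Theorem 1 (Log-Sobolev criterion).** *Let $|\psi\rangle$ be an $(R,b)$-local target on $V\subset\mathbb Z^d$.*

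*(a) If $\alpha\ge\alpha_0>0$, then $\Gamma_\ell\ge1/2$ for a range $\ell$ that depends only on $d,R,b,\alpha_0$.*

*(b) For every $\ell$, we have $\alpha\ge\frac12e^{-b_0\ell^d}\,\Gamma_\ell$.*

*Hence, for a family of targets with $d,R,b$ fixed, $\Gamma_\ell=\Omega(1)$ for some constant $\ell$ if and only if $\alpha=\Omega(1)$.*

In particular, trainability in this sense implies certifiability with $\tau=\mathcal O(n)$. Part (a) follows immediately from an operator inequality.

**Proposition 1 (Improving gates).** *Under the assumption of Theorem 1(a), there are a range $\ell=\ell(d,R,b,\alpha_0)$ and gates $\Lambda_Q$, each fixing $|\psi\rangle$, such that*
$$\sum_Q\big(H-\Lambda_Q^\dagger(H)\big)\succeq\tfrac12\ell^d\,H. \tag{6}$$

The gate replaces $f$ by $f\circ\mathsf F$, where $\mathsf F$ erases and heals a large cube. This removes all the loss inside the cube and creates new loss mainly in a thin shell around it.

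*Proof.* Let $s$ be large, set $\eta=s^{-2d-2}$, and take $r=\mathcal O(\log s)$ from Lemma 1. For a cube $B$ of side $s$, put $W=B[r]$ and $Q=B[r+R]$. The side of $Q$ is $\ell=s+2r+2R$.

*Step 1: a random map that preserves $\pi$ exactly.* Let $u$ be the density of $\mathsf F_BX$ for $X\sim\pi$. It depends only on $x_W$, and $|u-1|\le\eta$. Since $\mathsf F_B$ changes no bit outside $W$, we have $E_Wu=1$. Define
$$u'=\frac{1-(1-2\eta)u}{2\eta}.$$
Then $\frac12\le u'\le\frac32$ and $E_Wu'=1$.

Let $\mathsf F'$ replace $x_W$ by a sample from $u'(\cdot)\,\pi(\cdot\mid x_{W^c})$. This law depends only on $x_{Q\setminus W}$. We make $\mathsf F'$ a random map by drawing one sample for each value of $x_{Q\setminus W}$. Then $\mathsf F'X$ has density $u'$.

Let $\mathsf F$ equal $\mathsf F_B$ with probability $1-2\eta$, and $\mathsf F'$ otherwise. Then $\mathsf FX\sim\pi$. Every realization of $\mathsf F$ changes only bits in $W$ and reads only bits in $Q$.

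*Step 2: the gate.* For each of the finitely many realizations $F$, with probability $p_F$, define
$$K_F=\sqrt{p_F}\sum_x\frac{\psi(x)}{\psi(Fx)}\,|x\rangle\langle Fx|,\qquad\text{so that}\qquad K_F|f\psi\rangle=\sqrt{p_F}\,|(f\circ F)\psi\rangle.$$
The ratio $\psi(x)/\psi(Fx)$ depends only on $x_Q$, so $K_F$ acts only on $Q$. Moreover,
$$\sum_F\big\|K_F|f\psi\rangle\big\|^2=\mathbb E|f(\mathsf FX)|^2=\|f\|_2^2.$$
The $K_F$ are therefore the Kraus operators of a gate $\Lambda_Q$. Taking $f=1$ shows that it fixes $|\psi\rangle$.

*Step 3: the loss after the gate.* By (1),
$$\langle f\psi|\Lambda_Q^\dagger(H)|f\psi\rangle=\sum_k\mathbb E\,\mathcal V_k(f\circ\mathsf F).$$

If $k\notin Q$, every $F$ commutes with flipping bit $k$ and leaves $x_{k[R]}$ unchanged. Thus $(\mathbb I-E_k)(f\circ F)=((\mathbb I-E_k)f)\circ F$. As $\mathsf F$ preserves $\pi$, the term for $k$ equals $\mathcal V_k(f)$.

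If $k\in Q$, take $X,X'$ as in (1). Both have law $\pi$. There are three contributions.

- For $k\in B$, we have $\mathsf F_BX=\mathsf F_BX'$, so the branch $\mathsf F_B$ contributes zero.
- For $k\in Q\setminus B$, these two outputs agree outside $k[r]$ by (S2). By (5), the branch $\mathsf F_B$ contributes at most $4\mathcal V_{k[r]}(f)$.
- For every $k\in Q$, the outputs $\mathsf F'X$ and $\mathsf F'X'$ agree outside $Q$. By (5), the branch $\mathsf F'$ contributes at most $2\eta\cdot4\mathcal V_Q(f)$.

Consequently,
$$\langle f\psi|\big(H-\Lambda_Q^\dagger(H)\big)|f\psi\rangle\ge\sum_{k\in Q}\mathcal V_k(f)-4\sum_{k\in Q\setminus B}\mathcal V_{k[r]}(f)-8\eta\ell^d\,\mathcal V_Q(f).$$

*Step 4: summing over cubes.* Each qubit lies in $\ell^d$ cubes $Q$ and in $\ell^d-s^d$ shells $Q\setminus B$. By Lemma 2, the sum over $Q$ is at least
$$\Big[\ell^d-C(\ell^d-s^d)(2r+1)^{2d+1}-C\eta\,\ell^{3d+1}\Big]\mathcal E(f)=\ell^d\Big[1-\mathcal O\Big(\frac{(\log s)^{2d+2}}{s}\Big)\Big]\mathcal E(f).$$
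A sufficiently large constant $s$ gives (6). ∎

*Proof of Theorem 1(b).* Assume $\Gamma_\ell>0$. For a state $\rho$, let $g(x)=\langle x|\rho|x\rangle/\pi(x)$ and $\mathcal D(\rho)=\operatorname{Ent}(g)$. This is the relative entropy of the measurement distribution of $\rho$ with respect to $\pi$.

Write $\rho=\sum_i|f_i\psi\rangle\langle f_i\psi|$, so that $g=\sum_i|f_i|^2$. The triangle inequality and (1) give
$$\mathcal V_k(\sqrt g)\le\sum_i\mathcal V_k(f_i)=\operatorname{tr}[(\mathbb I-h_k)\rho].$$
A gate $\Lambda$ on $Q$ does not change the distribution of $x_{Q^c}$. The chain rule for relative entropy and (3) then give
$$\mathcal D(\rho)-\mathcal D(\Lambda\rho)\le\mathbb E_\pi\operatorname{Ent}_Q(g)\le2e^{b_0\ell^d}\sum_{k\in Q}\operatorname{tr}[(\mathbb I-h_k)\rho]. \tag{7}$$

Start from $\rho_0=|f\psi\rangle\langle f\psi|$ with $f$ real and $\|f\|_2=1$. At each step, choose one of the $N$ cubes uniformly at random and apply a gate that attains its gain. This gives a random sequence of states $\rho_t$.

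Let $e_t=\mathbb E\operatorname{tr}(H\rho_t)$. By Definition 2, $e_t-e_{t+1}\ge\Gamma_\ell\ell^de_t/N$. By (7),
$$\mathbb E\,\mathcal D(\rho_t)-\mathbb E\,\mathcal D(\rho_{t+1})\le2e^{b_0\ell^d}\,\frac{\ell^de_t}{N}\le\frac{2e^{b_0\ell^d}}{\Gamma_\ell}(e_t-e_{t+1}).$$
Since $e_t\to0$, the states $\rho_t$ converge in probability to $|\psi\rangle\langle\psi|$. The function $\mathcal D$ is bounded and continuous, so $\mathbb E\,\mathcal D(\rho_t)\to0$. Summing over $t$ gives $\operatorname{Ent}(f^2)\le2e^{b_0\ell^d}\mathcal E(f)/\Gamma_\ell$. ∎

## 5 Convergence of training

Fix $d,R,b,\alpha_0$, and let $\ell$ be given by Proposition 1. The algorithms below do not know the gates $\Lambda_Q$. They run trial circuits and estimate their shadow overlaps. We ignore rounding errors in convex programs of constant size.

For $0<\varepsilon<1$, set $\delta=\min\{1,2\alpha_0\varepsilon/n\}$. By (2), a shadow overlap of $1-\delta$ guarantees fidelity at least $1-\varepsilon$.

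### Layer-by-layer training

Divide the cubes into $(\ell+2R)^d$ classes according to their position modulo $\ell+2R$. A *layer* consists of one gate on each cube of a single class. Greedy training repeatedly appends the layer with the largest estimated shadow overlap. It is a parallel version of the gate-by-gate construction tested numerically in [1].

**Theorem 2 (Greedy training).** *Let $|\psi\rangle$ be $(R,b)$-local with $\alpha\ge\alpha_0$. From any input state, with probability at least $0.99$, greedy training reaches fidelity $1-\varepsilon$ after $\mathcal O(\log(n/\varepsilon))$ layers. It uses $\operatorname{poly}(n,1/\varepsilon)$ circuit runs and classical operations.*

*Proof.* Distinct cubes in a class are more than $2R$ apart. No $h_k$ meets two of them, so their gains add. By Theorem 1(a), some layer gains at least $c(1-\mathcal L)$, where $c=\frac12(1+2R)^{-d}$.

For each cube, $\Lambda\mapsto\mathcal L(\Lambda\rho)$ is an affine function on a convex set of constant dimension. It is determined by its values at $\mathcal O(1)$ fixed gates. Estimate these values to within a small constant times $\delta/n$, and maximize the estimated function on each cube by a semidefinite program. This finds a layer within $c\delta/2$ of the best one.

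After $t$ layers,
$$1-\mathcal L\le(1-c)^t+\delta/2,$$
which is at most $\delta$ for $t=\mathcal O(\log(n/\varepsilon))$. By Hoeffding's inequality and a union bound, polynomially many runs make all the estimates accurate. ∎

### Gradient descent on a fixed ansatz

We now train all the parameters of one circuit simultaneously. The circuit has $T$ slots and starts from $\rho_0=|0^n\rangle\langle0^n|$. In slot $t$, it applies a gate $\Lambda_{t,Q}$ with probability $p_{t,Q}$, and does nothing with the remaining probability $1-\sum_Qp_{t,Q}$.

The parameters are the matrices $\theta_{t,Q}=p_{t,Q}J(\Lambda_{t,Q})$, where $J$ is the Choi matrix normalized to trace one. For one slot, such tuples with $p_{t,Q}\ge0$ form a closed convex cone $\mathcal C$. We work in its real linear span with the Frobenius norm. We write $\Pi$ for the projection onto $\mathcal C$, or slot by slot onto $\mathcal C^T$. It is computed separately on each cube.

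Slot $t$ acts as $\Phi_t=\mathrm{id}+\mathcal A(\theta_t)$, where
$$\mathcal A(\theta_t)=\sum_Qp_{t,Q}(\Lambda_{t,Q}-\mathrm{id})$$
extends linearly to the span of $\mathcal C$. There are $N=\mathcal O(n)$ cubes, each of constant size. Hence there is $M=\mathcal O(\sqrt n)$, with $M\ge\sqrt N$, such that
$$\|\mathcal A(v)\|_{1\to1}\le M\|v\|,\qquad \sum_Q|\operatorname{tr}v_Q|\le M\|v\|.$$
All slots are therefore channels on the convex set $\Theta=\{\theta\in\mathcal C^T:\|\theta\|\le1/M\}$.

Let $\mathcal L(\theta)$ be the shadow overlap of the output. We minimize the loss with weight decay,
$$\mathcal R(\theta)=1-\mathcal L(\theta)+\frac\mu2\|\theta\|^2,\qquad \mu=\Big(\frac{128M^4}{\delta^2}\Big)^2,\qquad T=\Big\lceil\frac{128M^2\mu}{\delta^2}\Big\rceil.$$
The ansatz depends on the target only through $V,d,R,b,\alpha_0$.

Call $\theta$ *nearly stationary* if some vector $\xi$ with $\|\xi\|\le1$ satisfies
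$$\langle\nabla\mathcal R(\theta)-\xi,\ \theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\mathcal C^T. \tag{8}$$
With $\xi=0$, this is the first-order condition for a local minimum.

**Proposition 2 (No poor stationary points).** *Let $|\psi\rangle$ be $(R,b)$-local with $\alpha\ge\alpha_0$. Every nearly stationary $\theta\in\Theta$ with $\mathcal R(\theta)\le2$ satisfies $\mathcal L(\theta)\ge1-\delta$.*

Proposition 1 says that a poor circuit can be improved at its end. We show that, at a stationary point, about as much improvement is available in every slot. With so many slots, the weight decay cannot balance it.

*Proof.* Let $\rho_t$ be the state after $t$ slots. Set $O_T=L$ and $O_{t-1}=\Phi_t^\dagger(O_t)$, so that $\|O_t\|\le1$. Define vectors $g_t$ and $\gamma_t$ by
$$\langle g_t,v\rangle=\operatorname{tr}[O_t\,\mathcal A(v)\rho_{t-1}],\qquad\langle\gamma_t,v\rangle=\operatorname{tr}[O_t\,\mathcal A(v)\rho_t].$$
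Here $g_t$ is the gradient of $\mathcal L$ in slot $t$, and $\gamma_t$ is the gradient for a new slot inserted just after it. Expanding $\Phi_t$ gives
$$\langle\gamma_t-g_t,v\rangle=\operatorname{tr}[O_t\mathcal A(v)\mathcal A(\theta_t)\rho_{t-1}],\qquad\langle\gamma_{t-1}-g_t,v\rangle=\operatorname{tr}[O_t\mathcal A(\theta_t)\mathcal A(v)\rho_{t-1}].$$
Therefore
$$\|\gamma_t-g_t\|,\ \|\gamma_{t-1}-g_t\|\le M^2\|\theta_t\|,\qquad\langle\gamma_t-\gamma_{t-1},\theta_t\rangle=0. \tag{9}$$

Condition (8) says that $\mu\theta_t=\Pi(g_t+\xi_t)$ for every $t$. Put $a_t=\Pi\gamma_t$. Since $\Pi$ is a contraction,
$$\|a_t-\mu\theta_t\|\le\zeta_t:=\|\xi_t\|+M^2\|\theta_t\|.$$
The bound $\mathcal R\le2$ gives $\|\theta\|\le2/\sqrt\mu$. As $\mu\ge4M^4$, it follows that $(\sum_t\zeta_t^2)^{1/2}\le2$.

For a convex cone, $\frac12\|\Pi y\|^2=\max_{v\in\mathcal C}\big(\langle y,v\rangle-\frac12\|v\|^2\big)$, and the maximum is attained at $v=\Pi y$. Take $y=\gamma_{t-1}$ and $v=a_t$, and use both parts of (9):
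$$\tfrac12\|a_{t-1}\|^2\ge\tfrac12\|a_t\|^2+\langle\gamma_{t-1}-\gamma_t,\ a_t-\mu\theta_t\rangle\ge\tfrac12\|a_t\|^2-2M^2\|\theta_t\|\zeta_t.$$
Summing and applying Cauchy–Schwarz gives, for every $t$,
$$\|a_T\|^2\le\|a_t\|^2+16M^2/\sqrt\mu.$$
Also $\sum_{t=1}^T\|a_t\|^2\le(\mu\|\theta\|+2)^2\le16\mu$. Averaging over $t$,
$$\|a_T\|^2\le\frac{16\mu}{T}+\frac{16M^2}{\sqrt\mu}\le\frac{\delta^2}{4M^2}.$$

Finally, let $v^*=(J(\Lambda_Q))_Q\in\mathcal C$ collect the gates of Proposition 1, so that $\|v^*\|\le\sqrt N\le M$. The vector $\gamma_T-a_T$ has nonpositive inner product with every element of $\mathcal C$. By (6),
$$\tfrac12\big(1-\mathcal L(\theta)\big)\le\langle\gamma_T,v^*\rangle\le\langle a_T,v^*\rangle\le\delta/2.\qquad∎$$

Set $K=\mu+TM^2$. Projected gradient descent performs the update
$$\theta^+=\Pi\big(\theta-\widehat\nabla/K\big),$$
where $\widehat\nabla$ estimates $\nabla\mathcal R(\theta)$ to within $1/16$ in norm. It stops and returns $\theta^+$ as soon as $K\|\theta^+-\theta\|\le1/4$.

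**Theorem 3 (Gradient descent).** *Let $|\psi\rangle$ be $(R,b)$-local with $\alpha\ge\alpha_0$. Start from any $\theta\in\mathcal C^T$ with $\|\theta\|\le\mu^{-1/2}$, for example $\theta=0$. With probability at least $0.99$, projected gradient descent stops after $\operatorname{poly}(n,1/\varepsilon)$ circuit runs and classical operations, and the output of the trained ansatz has fidelity at least $1-\varepsilon$.*

*Proof.* The overlap is affine in each slot. On $\Theta$, its gradient in one slot has norm at most $M$, and each block of its Hessian has norm at most $M^2$. Thus $\nabla\mathcal R$ is $K$-Lipschitz on $\Theta$.

Suppose $\theta\in\Theta$ and $\mathcal R(\theta)\le3/2$, as is true initially. Then $\|\theta\|\le2/\sqrt\mu$. The step $v=\theta^+-\theta$ satisfies
$$\|v\|\le\big(\sqrt T M+\mu\|\theta\|+1/16\big)/K\le3/\sqrt\mu,$$
so $\theta^+\in\Theta$. The defining inequality of the projection is
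$$\langle\widehat\nabla+Kv,\ \theta'-\theta^+\rangle\ge0\quad\text{for all }\theta'\in\mathcal C^T. \tag{10}$$
Taking $\theta'=\theta$ and using the Lipschitz bound gives
$$\mathcal R(\theta^+)\le\mathcal R(\theta)+\tfrac1{16}\|v\|-\tfrac K2\|v\|^2.$$

If the algorithm does not stop, $\mathcal R$ decreases by at least $1/(64K)$. Since $\mathcal R\ge0$ on $\Theta$, it stops within $96K+1$ steps.

At the last step, $\mathcal R(\theta^+)\le2$. By (10), condition (8) holds at $\theta^+$ with $\xi=\nabla\mathcal R(\theta^+)-\widehat\nabla-Kv$, and $\|\xi\|\le2K\|v\|+1/16\le1$. Proposition 2 and (2) now give the fidelity bound.

It remains to estimate gradients. For a gate $\Lambda$ on one cube, $\langle g_t,J(\Lambda)\rangle$ is the difference of two shadow overlaps: one with slot $t$ replaced by $\Lambda$, and one with slot $t$ removed. The Choi matrices of $\mathcal O(1)$ fixed gates span the parameter space of a cube. So $\mathcal O(nT)$ overlaps, each estimated to accuracy $\Theta((nT)^{-1/2})$, determine $\widehat\nabla$. Hoeffding's inequality and a union bound over the steps finish the proof. ∎

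The trained ansatz is a distribution over circuits. By Markov's inequality, a circuit drawn from it has infidelity at most $10\varepsilon$ with probability at least $0.9$.

## 6 Types of quantum states efficiently learnable

The constant $\alpha$ depends only on $|\psi(x)|^2$. Any uniform log-Sobolev inequality for a binary lattice spin system with bounded, finite-range interactions therefore gives a training guarantee, for every choice of finite-range phases. Theorems 2 and 3 apply to the following families.

- *Local phase states and lattice graph states.* Here $\pi$ is uniform and $\alpha=1/2$.
- *Coherent Gibbs states in the Dobrushin–Shlosman regime* [14], and Ising targets with bounded fields strictly inside the tree-uniqueness regime [21].
- *Targets on graphs of polynomial growth* with bounded, finite-range ratios and $\alpha=\Omega(1)$. Such a graph embeds injectively in some $\mathbb Z^d$, with neighbours at distance one and $d$ depending only on the growth bound [22].

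The criterion also locates a sharp threshold. On a cubic box in $\mathbb Z^d$ with free boundary, write $s_i=(-1)^{x_i}$ and consider
$$\psi_\beta(x)\propto\exp\Big(\frac\beta2\sum_{\langle i,j\rangle}s_is_j+\mathrm i\,\phi(x)\Big),$$
where $\phi$ is any sum of real terms, each supported on a set of diameter at most $R$. These targets have $d_\star=\mathcal O(1)$ for every $\beta$.

**Corollary 1 (Ising threshold).** *Let $d\ge2$, fix $\beta\ge0$, and let $\beta_c$ be the critical inverse temperature of the Ising model on $\mathbb Z^d$. If $\beta<\beta_c$, then $\Gamma_\ell\ge1/2$ for some $\ell$ independent of $n$, and Theorems 2 and 3 apply. If $\beta\ge\beta_c$, then $\Gamma_\ell\to0$ as $n\to\infty$ for every fixed $\ell$.*

*Proof.* The target is $(R,e^{2d\beta})$-local.

For $\beta<\beta_c$, the susceptibility $\sup_i\sum_j\mathbb E_\pi[s_is_j]$ is bounded uniformly in $n$ [23]. For ferromagnets with a coupling matrix of bounded norm, bounded susceptibility implies a uniform log-Sobolev inequality for the form $\sum_k\mathbb E_\pi|f(x)-f(x^k)|^2$ [24]. This form is at most a constant times $\mathcal E(f)$, so $\alpha=\Omega(1)$.

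For $\beta\ge\beta_c$, the infinite-volume susceptibility is infinite [23, 25]. By Griffiths' inequalities, $f=\sum_is_i$ then satisfies $\operatorname{Var}_\pi(f)/n\to\infty$, while $\mathcal E(f)\le n$. Thus $2\alpha\le\lambda\to0$, and Theorem 1(b) applies. ∎

**Scope.** The range $\ell$ is a constant, but our proof makes it large, and the polynomial in Theorem 3 has high degree. The gates use fresh ancillas, and we prove nothing about the unitary two-qubit ansatz simulated in [2]. Targets with zero amplitudes, or with only quasi-local ratios such as transverse-field Ising ground states, are not covered. Theorem 1(b) concerns a uniform descent rate over all states. It does not exclude slower convergence, or convergence from a particular starting point, when $\alpha\to0$. Whether Theorem 1(a) extends to expander graphs remains open.
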